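\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,tcolorbox}
\usepackage{hyperref}
\definecolor{myblue}{rgb}{0.2,0.2,0.7}
\hypersetup{colorlinks=true,allcolors=myblue}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\newcommand{\tf}{\tilde f}
\newcommand{\sff}{\mathsf f}
\newcommand{\sfh}{\mathsf h}
\newcommand{\sfu}{\mathsf u}
\newcommand{\sfx}{\mathsf x}

\title{Coupled Spikes without Path Integrals:\\ Cavity Splitting, Resolvents, and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the outlier formula of Lauditi, Pehlevan and Bordelon for a random matrix perturbed by finitely many spikes that are computed from the matrix itself. The formula was obtained from a formal two-level path integral over Gaussian weights. We replace both levels by one elementary identity: on the relevant vectors, the random matrix acts as $U+U^*$, where $U$ is an explicit leave-one-out operator and $U^*U$ is nearly constant. The resolvent is then a geometric series in $U$. The proof covers i.i.d.\ entries with a finite fourth moment and general causal spikes, and it counts the outliers with multiplicity on both sides of the bulk. It assumes no mean-field limit, state evolution theorem or local law.
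\end{abstract}

\section{Introduction}

The singular values of a weight matrix are among the simplest records of what a neural network has learned. Before training they fill a Marchenko--Pastur bulk \cite{MP}. An update of bounded rank cannot move this bulk, but it can push a few singular values out of it. For spikes independent of the random matrix this is the well understood \textbf{BBP transition} \cite{BBP,BGN}. Gradient updates, however, are computed from the very matrix that they perturb.

Lauditi, Pehlevan and Bordelon \cite{LPB} worked out the effect of this dependence. Their main result places the outliers at the zeros of a determinant built from the correlations and responses of dynamical mean field theory (DMFT). To derive it, they couple the dynamics to a probe evolving in an auxiliary time and average a path integral over Gaussian weights. They then take a saddle point in twelve families of order parameters and their conjugates, and read off the poles of a Laplace transform. The calculation is formal, and we know of no other derivation.

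\paragraph{One Level Instead of Two?} In a matrix--vector product $\sum_jH_{ij}f_j$, replace $f_j$ by its average over the weights attached to $i$, and call the result $(Uf)_i$. A single application of Cauchy--Schwarz shows that $H\approx U+U^*$ on all vectors of low degree in the weights. The operator $U$ produces the Gaussian fields of the DMFT, by the ordinary central limit theorem, and $U^*$ produces the responses. Since $U^*U$ is nearly constant, the resolvent can be written down directly, with no second mean-field calculation.

\medskip\noindent This paper contributes the following.
\begin{itemize}
\item We prove the bulk-plus-outlier theorem of \cite{LPB}, including the mean-field limit on which it rests. From random matrix theory we quote only the limiting spectrum and edges of the \emph{unperturbed} matrix.
\item One argument treats Gaussian and non-Gaussian weights. It needs neither smooth nonlinearities nor invertible correlation matrices.
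\item We note that the outlier equation is an ordinary eigenvalue problem, so no root search is needed.
\end{itemize}

\subsection{Related Works}

\paragraph{Spiked Random Matrices} Reducing outliers to the zeros of a small determinant is standard, and we follow Benaych-Georges and Nadakuditi \cite{BGN} in this step. With independent spikes the entries of that determinant are easy to evaluate. The difficulty here is to evaluate them under dependence. For a different matrix, the Hessian along a gradient descent trajectory, Montanari and Wang \cite{MW} obtain an outlier equation by conditioning on the trajectory.

\paragraph{Rigorous Mean Field Limits} The single-site equations are known rigorously in many settings. Proofs use Gaussian conditioning \cite{Bol,BM,CMW}, graph expansions \cite{WZF,JP}, or versions of the cavity method \cite{MPV} supported by fine perturbation estimates \cite{BHX,DGPZ}. Dwivedi and Kim \cite{DK} reach a fourth-moment assumption by Lindeberg replacement and an operator-norm truncation. We borrow the leave-one-out idea and this kind of truncation, but use none of these theorems.

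\paragraph{Creation and Annihilation Operators} Modelling a random matrix by an isometry plus its adjoint goes back to Voiculescu \cite{VDN}, and our geometric series is the one in Haagerup's treatment of the $R$-transform \cite{Haa}. For iterative algorithms, the same structure appears in Yang's adjunction between Gaussian and Onsager terms \cite{Yang} and in the tree calculus of Jones and Pesenti \cite{JP}, which is the closest antecedent of our splitting. A finite-size version for Gaussian matrices is used in \cite{BKNPW}. What we add is a realization of the isometry by conditional expectations, whose error can be bounded without counting diagrams. Our notions of degree and stability adapt the Efron--Stein decomposition \cite{ES} and noise stability \cite{BKS}.

\section{Results}

We first fix the model of \cite{LPB}, spelling out the regularity conditions that are left implicit there.

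\subsection{Random Matrices with Coupled Spikes}

Let $N_0,N_1\to\infty$ with $N_1/N_0=\alpha$ and $S$ fixed. We study $M=W(S)^\top W(S)/N_1$, where
\begin{equation}
W(S)=W(0)+\frac1{\sqrt{N_0}}\sum_{t\in[S]}g(t)\phi(t)^\top\in\R^{N_1\times N_0}.
\end{equation}
Call the columns and rows \emph{sites}. They form two \emph{sides} $V_0$ and $V_1$, with disjoint union $V$. A vector on one side is extended by zero to the other. Give $\R^V$ the inner product $\langle x,y\rangle=\sum_i\mu_ix_iy_i$, where $\mu_i=1/N_a$ on $V_a$, and let $\|x\|$ be its norm. Set
\begin{equation}
X=\frac{W(0)}{\sqrt{N_0}},\qquad X^*=\frac{\sqrt{N_0}}{N_1}W(0)^\top,\qquad
H=\begin{bmatrix}0&X^*\\X&0\end{bmatrix},\qquad \kappa_0=\sigma^2,\quad\kappa_1=\frac{\sigma^2}\alpha .
\end{equation}
The operator $H$ is self-adjoint, and the fields of \cite{LPB} are $\chi(t)=H\phi(t)$ and $\xi(t)=Hg(t)$.

List the vectors $\phi(t),g(t)$ as $f^1,\dots,f^{2S}$ in the order in which they are computed, and put $h^p=Hf^p$. Write $q\prec p$ if $q<p$ and $f^q,f^p$ lie on opposite sides. We also allow each site a finite-dimensional \emph{seed} $\omega_i$. The seeds are independent of each other and of $W(0)$, with one square-integrable law per side. Constant seeds give the model of \cite{LPB}.
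\begin{itemize}
\item[(A1)] \textbf{Weights.} The entries of $W(0)$ are i.i.d.\ from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\item[(A2)] \textbf{Causal, asymptotically deterministic features.} There are Borel functions $F_p$ such that $f^p_I-F_p((h^q_I)_{q\prec p},\omega_I)\to0$ in probability, where $I$ is a uniformly random site on the side of $f^p$.
\item[(A3)] \textbf{Delocalization.} Each $f^p$ is \emph{delocalized}: $\|f^p\mathbf 1_{|f^p|>b}\|\to0$ in probability as $N_0\to\infty$ and then $b\to\infty$. It suffices instead that $|f^p_i|\le c\,(1+|\omega_i|+\sum_{q\prec p}|h^q_i|)$ for a constant $c$.
\end{itemize}
Some tail condition is unavoidable, since heavy tails create outliers already at $S=0$ \cite{BSY}. Causality is the case singled out in \cite{LPB} and used in all its applications, and Appendix~\ref{app:ex} shows that it cannot simply be dropped. Condition (A3) expresses the premise of \cite{LPB} that the entries of a spike behave like i.i.d.\ samples.

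\paragraph{Single-Site Equations} The DMFT defines scalar random variables recursively in $p$ by
\begin{equation}\label{eq:dmft}
\sff^p=F_p\big((\sfh^q)_{q\prec p},\omega\big),\qquad
\sfh^p=\sfu^p+\sum_{q\prec p}T_{pq}\,\sff^q,\qquad \sfu\sim\mathcal N(0,KC),\qquad T=RK .
\end{equation}
Here $\sfu$ is independent of the seeds and $K=\diag(\kappa_0,\kappa_1)$. Throughout, $\diag(c_0,c_1)$ means multiplication by $c_a$ on side $a$, acting on $\R^V$ or on the $2S$ spike indices. The correlations are $C_{pq}=\E[\sff^p\sff^q]$ for $p,q$ on the same side. The responses are $R_{pq}=\E[\partial\sff^p/\partial\sfu^q]$ for $q\prec p$. All other entries vanish, so that with the $\phi$'s listed before the $g$'s,
\[
C=\begin{bmatrix}C^\phi&0\\0&C^g\end{bmatrix},\qquad R=\begin{bmatrix}0&R^\phi\\R^g&0\end{bmatrix}.
\]
As part of (A2), we require that each $\sff^p$ be square integrable and that $F_p$ be continuous at almost every value of its argument in \eqref{eq:dmft}. Gaussian integration by parts shows that
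\begin{equation}\label{eq:stein}
\textstyle\sum_{q\prec p}R_{pq}\sfu^q\ \text{ is the orthogonal projection of }\sff^p\text{ onto the span of }(\sfu^q)_{q\prec p}.
\end{equation}
We use the derivatives only through \eqref{eq:stein}. For nonsmooth $F_p$, any coefficients satisfying \eqref{eq:stein} may serve as responses.

\paragraph{The Unperturbed Spectrum} Let $M_0=X^*X$, $n=\min(N_0,N_1)$ and $\lambda_\pm=(\sqrt{\kappa_0}\pm\sqrt{\kappa_1})^2$. We quote two classical facts, both valid in probability under (A1). First, the largest and the $n$-th largest eigenvalues of $M_0$ converge to $\lambda_+$ and $\lambda_-$ (Bai and Yin \cite{BY}). Second, the empirical spectral distribution of $M_0$ converges to the Marchenko--Pastur law $\rho_{\rm MP}$ \cite{MP}, whose Stieltjes transform is
\[
\cG(z)=\frac{z+\kappa_1-\kappa_0-\sqrt{(z+\kappa_1-\kappa_0)^2-4\kappa_1z}}{2\kappa_1z}\sim\frac1z .
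\]
Put $D_0=1/\cG$, $D_1=1-\kappa_1\cG$, $D=\diag(D_0,D_1)$ and $w=D_0D_1$. The quadratic equation for $\cG$ gives
\begin{equation}\label{eq:mp}
D_0+\frac{\kappa_0}{D_1}=z,\qquad D_1+\frac{\kappa_1}{D_0}=1,\qquad z=\frac{(w+\kappa_0)(w+\kappa_1)}{w}.
\end{equation}
The last relation is a Joukowski map, and $w\sim z$ at infinity. Hence $z\mapsto w$ maps $\Omega=\mathbb C\setminus[\lambda_-,\lambda_+]$ conformally onto $\{|w|>\sqrt{\kappa_0\kappa_1}\}$.

\begin{tcolorbox}[colframe=myblue,title={Result 1: Bulk and Outliers under Coupled Spikes}]
Assume (A1)--(A3). The empirical spectral distribution of $M$ converges in probability to $\rho_{\rm MP}$. Define
\[
A(z)=\begin{bmatrix}
D_0I&0&-(\kappa_1R^\phi+C^\phi)&-\kappa_0C^\phi\\
0&D_0I&-(R^\phi)^\top&-\kappa_0(R^\phi)^\top\\
-(\kappa_0R^g+C^g)&-\kappa_1C^g&D_1I&0\\
-(R^g)^\top&-\kappa_1(R^g)^\top&0&D_1I
\end{bmatrix}.
\]
The zeros of $\det A$ in $\Omega$ form a finite set $O_S\subset[0,\infty)$. Let $\lambda_1,\dots,\lambda_n$ be the $n$ largest eigenvalues of $M$; any others vanish identically. Then for every continuous $\psi$ that vanishes near $[\lambda_-,\lambda_+]$,
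\begin{equation}\label{eq:main}
\sum_{k=1}^n\psi(\lambda_k)\longrightarrow\sum_{z\in O_S}\psi(z)\qquad\text{in probability},
\end{equation}
where the zeros are counted with multiplicity.
\end{tcolorbox}

\paragraph{Outliers as Eigenvalues} This is Result~1 of \cite{LPB}, with the same matrix $A(z)$. Let $-B^\phi$ and $-B^g$ be its upper right and lower left $2S\times2S$ blocks, which do not depend on $z$. The diagonal blocks are scalar, so
\begin{equation}\label{eq:eig}
\det A(z)=\det(wI-B^\phi B^g).
\end{equation}
This also defines $\det A$ at its removable singularity $z=0$ when $\alpha<1$. The outliers are therefore the numbers $(w+\kappa_0)(w+\kappa_1)/w$, where $w$ runs over the eigenvalues of $B^\phi B^g$ with $|w|>\sqrt{\kappa_0\kappa_1}$.

\section{Splitting the Random Matrix}

Result~1 follows from three lemmas, which we state here and prove in Appendix~\ref{app:proof}. We work with sequences of random vectors, indexed by $N_0$, in the norm $\nn f=(\E\|f\|^2)^{1/2}$. We write $f\simeq f'$ if $\nn{f-f'}\to0$, and $f\approx f'$ if $\|f-f'\|\to0$ in probability.

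\paragraph{The Cavity Operator} Let $E_i$ integrate out the variables attached to site $i$, namely its seed and its row or column of $W(0)$. Let $\Delta_i=1-E_i$. On square-integrable functions of the weights and seeds, define
\begin{equation}\label{eq:U}
(Uf)_i=\sum_jH_{ij}\,E_if_j,\qquad\text{with $L^2$ adjoint}\qquad (U^*f)_i=\sum_jE_j[H_{ij}f_j].
\end{equation}
The $\Delta_i$ are commuting orthogonal projections. So each $f$ is an orthogonal sum $\sum_{Z\subset V}f_Z$, where $\Delta_if_Z=\mathbf 1_{i\in Z}f_Z$. Put $P_df=\sum_{|Z|\le d}f_Z$, and say that $f$ has \emph{degree} at most $d$ if $f=P_df$. Call $f$ \emph{stable} if $\nn f$ is bounded and $\lim_{d\to\infty}\limsup_{N_0\to\infty}\nn{f-P_df}=0$.

\begin{tcolorbox}[colframe=myblue,title={Lemma 1: Cavity Splitting}]
If $f$ is stable, then $U^*Uf\simeq Kf$ and $Hf\approx Uf+U^*f$.
\end{tcolorbox}

The two terms of the splitting become the two terms of $\sfh^p$ in \eqref{eq:dmft}.

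\begin{tcolorbox}[colframe=myblue,title={Lemma 2: The Adjoint Acts on the Spikes as the Response Matrix}]
There are stable vectors $\tf^p\approx f^p$, on the same sides, such that
\[
U^*\tf^p\simeq\sum_qT_{pq}\tf^q .
\]
For each $k\ge0$, the overlap $\langle\tf^p,U^k\tf^q\rangle$ converges in $L^1$ to a constant, which is $C_{pq}$ for $k=0$.
\end{tcolorbox}

Summing a geometric series in $U$ now gives the resolvent on the span of the spikes.

\begin{tcolorbox}[colframe=myblue,title={Lemma 3: The Projected Resolvent}]
Let $\Lambda=\diag(z,1)$ and $Q_N(z)_{pq}=\langle f^p,(\Lambda-H)^{-1}f^q\rangle$. For real $z>\lambda_+$, in probability,
\[
Q_N(z)\longrightarrow Q(z)=(D-T)^{-1}\,C\,(I-T^\top D^{-1})^{-1}.
\]
\end{tcolorbox}

The inverses exist because $T$ is strictly triangular in the causal order. For independent spikes, $T=0$ and $Q=D^{-1}C$. Thus the coupling only contributes one triangular factor on each side of $C$.

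\section{Discussion}

The dependence between spikes and noise is carried by $U^*$, which asymptotically maps the span of the spikes into itself. This explains why the outlier equation closes on finitely many correlations and responses. It also explains why the law of the weights matters only through its variance: each coordinate of $Uf$ is conditionally a sum of independent terms.

\paragraph{Limitations} The number of spikes is fixed, and we give no rates or fluctuations. Like Result~1 of \cite{LPB}, our theorem concerns a single matrix. We do not address the separate claims of \cite{LPB} that reduce particular deep networks to this model, or its analysis of extensively many outputs.

\appendix
\section{Rank-One Examples}\label{app:ex}

These examples, all with $S=1$, illustrate the statement and are not used in its proof.

\paragraph{An Independent Spike} If $R=0$, the eigenvalues of $B^\phi B^g$ are $0$ and $w=C^\phi C^g$. There is an outlier at $(w+\kappa_0)(w+\kappa_1)/w$ exactly when $w>\sqrt{\kappa_0\kappa_1}$, as in \cite{BGN}.

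\paragraph{A Coupled Spike} Take $\sigma=1$, $\phi=\mathbf 1$ and $g=\theta\chi$. Then $C^\phi=1$, $R^\phi=0$, $C^g=\theta^2$ and $R^g=\theta$. The eigenvalues of $B^\phi B^g$ are $0$ and $\ell-1$, where $\ell=(1+\theta)^2$. So there is an outlier at $\ell+\ell/(\alpha(\ell-1))$ when $|\ell-1|>\alpha^{-1/2}$. Here $M$ is a sample covariance matrix with population spike $\ell$, and we recover the formula of \cite{BS} on both sides of the bulk.

\paragraph{A Non-Causal Spike} Take Gaussian weights with $\alpha=\sigma=1$. Let $(g,\phi)$ be a singular pair of $X$ with singular value $s_N\to1$, scaled so that $\|g\|^2=\|\phi\|^2=2$. These vectors are delocalized, and $g=\chi/s_N$ and $\phi=\xi/s_N$ are asymptotically deterministic functions of the fields. The matrix $M$ has an outlier converging to $9$. But the response equations read $R^g(1-R^\phi)=R^\phi(1-R^g)=1$, which have no real solution. Without causality, then, the real matrix $A(z)$ need not even exist.

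\section{Proof of the Outlier Condition}\label{app:proof}

For sites $i,j$ on opposite sides, let $W_{ij}=W_{ji}$ be the entry of $W(0)$ that joins them. Then
\begin{equation}\label{eq:entries}
H_{ij}H_{ji}=W_{ij}^2/N_1,\qquad \mu_iH_{ij}=\mu_jH_{ji}=W_{ij}\sqrt{\mu_i\mu_j/N_1}.
\end{equation}

\subsection{Cavity Splitting (Lemma 1)}

\paragraph{The Isometry} The decomposition $f=\sum_Zf_Z$ gives
\begin{equation}\label{eq:energy}
\sum_i\nn{\Delta_if}^2=\sum_Z|Z|\,\nn{f_Z}^2 .
\end{equation}
This is at most $d\nn f^2$ if $f$ has degree at most $d$. Approximating $f$ by $P_df$, we get
\begin{equation}\label{eq:infl}
\frac1{|V|}\sum_i\nn{\Delta_if}^2\to0\qquad\text{for every stable }f.
\end{equation}
Since $E_if_k$ does not depend on the weights attached to $i$, for $j\in V_a$ we have exactly
\[
(U^*Uf)_j=\sum_{i,k}\E[H_{ji}H_{ik}]\,E_if_k=\frac{\kappa_a}{N_{1-a}}\sum_{i\in V_{1-a}}E_if_j .
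\]
Hence $\nn{Uf}^2\le\kappa_a\nn f^2$ for all $f$ on side $a$. By \eqref{eq:infl}, $U^*Uf\simeq Kf$ for stable $f$.

\paragraph{The Splitting} As operators, $E_jH_{ij}E_i=0$, because $W_{ij}$ is centered and functions in the range of $E_i$ do not depend on it. Therefore
\begin{equation}\label{eq:key}
H_{ij}-H_{ij}E_i-E_jH_{ij}=\Delta_jH_{ij}\Delta_i .
\end{equation}
Suppose first that $|W_{ij}|\le b$ and that $f$ has degree at most $d$. Multiplication by $H_{ij}$ commutes with $\Delta_k$ for $k\ne i,j$, so it raises the degree by at most two. Thus $r=(H-U-U^*)f$ has degree at most $d+2$. By \eqref{eq:key}, \eqref{eq:entries}, Cauchy--Schwarz and \eqref{eq:energy},
\begin{align*}
\nn r^2=\sum_{i,j}\mu_i\,\E\big[(\Delta_jr_i)H_{ij}(\Delta_if_j)\big]
&\le\frac b{\sqrt{N_1}}\Big(\sum_j\nn{\Delta_jr}^2\Big)^{1/2}\Big(\sum_i\nn{\Delta_if}^2\Big)^{1/2}\\
&\le\frac{b\,(d+2)}{\sqrt{N_1}}\,\nn r\,\nn f .
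\end{align*}
So $r\simeq0$.

For unbounded weights, truncate and recenter to write $W_{ij}=W'_{ij}+W''_{ij}$. Both terms are centered functions of $W_{ij}$, the first is bounded, and the second has variance at most $\varepsilon^2$. The operators $H,U,U^*$ split accordingly, and the estimate above applies to the bounded part. For the other part, $U''$ has norm $O(\varepsilon)$ on $L^2$, and $\|H''\|_{\rm op}=O(\varepsilon)$ with probability tending to one by Bai--Yin. Letting $\varepsilon\to0$ gives $r\approx0$. Finally, $U$ is bounded and $\|H\|_{\rm op}$ is bounded with probability tending to one. So $r\approx0$ extends from $P_df$ to any stable $f$ on letting $d\to\infty$. \qed

\subsection{The Spike Vectors (Lemma 2)}

We build $\tf^p$ by running \eqref{eq:dmft} at every site, with $U\tf^q$ in place of $\sfu^q$.

\paragraph{Stability} Linear combinations and approximation in $L^2$ preserve stability. So does $U$, which is bounded and raises the degree by at most two. So does a Lipschitz function $\psi$ applied sitewise to a finite array $x$ of stable vectors. Indeed, $\nn{\Delta_ix}^2$ is half the mean squared change in $x$ when the variables at $i$ are resampled, so $\nn{\Delta_i\psi(x)}\le\operatorname{Lip}(\psi)\nn{\Delta_ix}$. By \eqref{eq:energy}, $\psi(P_dx)$ is then within $O(\sqrt{d/d'})$ of a vector of degree at most $d'$. It is therefore stable, and it approximates $\psi(x)$. The seeds have degree at most one.

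Every array that we construct is also \emph{equivariant}: relabelling the sites within a side relabels its rows $x_i$ in the same way. For stable equivariant $x$, \eqref{eq:infl} gives
\begin{equation}\label{eq:loo}
\E|x_j-E_ix_j|^2\to0\qquad\text{uniformly over }i\ne j .
\end{equation}

\paragraph{Single-Site Limits} Let $x$ be a stable equivariant array on $V_a$ and $\sfx$ a square-integrable random vector. Write $x\rightsquigarrow\sfx$ if $N_a^{-1}\sum_i\psi(x_i)\to\E\psi(\sfx)$ in $L^1$ for all bounded Lipschitz $\psi$, and $\E|x_i|^2\to\E|\sfx|^2$. Then $|x_i|^2$ is uniformly integrable. In particular, the columns of $x$ are delocalized and their overlaps converge in $L^1$ to the entries of $\E[\sfx\sfx^\top]$.

Suppose that $x\rightsquigarrow\sfx$ and $\Psi(\sfx)$ is square integrable. Choose $\psi_k\in C_c^\infty$ with $\psi_k(\sfx)\to\Psi(\sfx)$ in $L^2$. For fixed $k,l$, the distance $\nn{\psi_k(x)-\psi_l(x)}$ converges to its single-site value. So if $k_N\to\infty$ slowly enough, the vector $y=\psi_{k_N}(x)$ satisfies
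\[
\lim_{k\to\infty}\limsup_{N_0\to\infty}\nn{y-\psi_k(x)}=0 .
\]
Call $y$ a \emph{version} of $\Psi(x)$. This approximation gives $(x,y)\rightsquigarrow(\sfx,\Psi(\sfx))$. The same holds jointly for several versions built from $x$ or from some of its columns.

\paragraph{$U$ Produces Gaussian Fields} Let $f\rightsquigarrow\sff$ be an array on $V_a$. We claim that on the other side
\begin{equation}\label{eq:gauss}
x=(Uf,\omega)\rightsquigarrow\sfx=(\sfu,\omega),\qquad\text{where }\sfu\sim\mathcal N\big(0,\kappa_a\E[\sff\sff^\top]\big)\text{ is independent of }\omega .
\end{equation}
Fix $i\in V_{1-a}$ and condition on all variables not attached to $i$. This freezes the coefficients $E_if_j$, so $(Uf)_i$ is a weighted sum of i.i.d.\ centered variables, independent of $\omega_i$. Its covariance $\kappa_aN_a^{-1}\sum_j(E_if_j)(E_if_j)^\top$ converges in $L^1$ to that of $\sfu$, by \eqref{eq:loo}. This already gives $\E|x_i|^2\to\E|\sfx|^2$. Uniform integrability gives $\max_j|E_if_j|/\sqrt{N_a}\to0$ in probability. By Lindeberg's central limit theorem,
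\begin{equation}\label{eq:clt}
E_i\psi(x_i)\to\E\psi(\sfx)\quad\text{in probability, for bounded Lipschitz }\psi .
\end{equation}
Center $\psi$ so that $\E\psi(\sfx)=0$. For $k\ne i$, \eqref{eq:clt} and \eqref{eq:loo}, applied to $\psi(x)$, give
\[
\E[\psi(x_i)\psi(x_k)]=\E[\psi(x_k)\,E_i\psi(x_i)]+\E[\psi(x_i)\,\Delta_i\psi(x_k)]\to0 .
\]
So the empirical average of $\psi(x)$ tends to zero in $L^2$, which proves \eqref{eq:gauss}.

\paragraph{$U^*$ Produces Responses} In the same setting, let $y$ be a version of $\Psi(x)$. Let $\beta\cdot\sfu$ be the orthogonal projection of $\Psi(\sfx)$ onto the span of the components of $\sfu$. We claim that
\begin{equation}\label{eq:resp}
U^*y\simeq\kappa_a\,\beta\cdot f .
\end{equation}
First let $y=\psi(x)$ with $\psi\in C_c^\infty$, and take $\beta=\E\nabla_u\psi(\sfx)$, as Gaussian integration by parts allows. Let $x_i^{(j)}$ be $x_i$ with the term $H_{ij}E_if_j$ removed from $(Uf)_i$. It does not depend on $W_{ij}$, so $E_i[H_{ji}\psi(x_i^{(j)})]=0$. If $\gamma_{ij}$ is the average of $\nabla_u\psi$ over the segment from $x_i^{(j)}$ to $x_i$, it follows that
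\[
(U^*y)_j=\sum_iE_i\big[H_{ji}\big(\psi(x_i)-\psi(x_i^{(j)})\big)\big]
=\frac1{N_1}\sum_{i\in V_{1-a}}E_i[W_{ij}^2\gamma_{ij}]\cdot E_if_j .
\]
The length of the segment tends to zero in probability, and $\nabla_u\psi$ is bounded and Lipschitz. Hence, up to errors vanishing in probability, the bounded quantity $E_i[W_{ij}^2\gamma_{ij}]$ equals $\sigma^2E_i\nabla_u\psi(x_i^{(j)})$, then $\sigma^2E_i\nabla_u\psi(x_i)$, and then $\sigma^2\beta$ by \eqref{eq:clt}. By \eqref{eq:loo} and uniform integrability, each summand is within $o(1)$ of $\sigma^2\beta\cdot f_j$ in $L^2$. The error is uniform by equivariance, and $\sigma^2N_{1-a}/N_1=\kappa_a$. This proves \eqref{eq:resp} for $\psi$.

For a general version, apply this to the approximants $\psi_k$, with coefficients $\beta_k$. We have $\kappa_a\nn{(\beta_k-\beta)\cdot f}^2\to\E[((\beta_k-\beta)\cdot\sfu)^2]$, and this limit is at most $\E[(\psi_k(\sfx)-\Psi(\sfx))^2]$. Since $U^*$ is bounded, letting $k\to\infty$ proves \eqref{eq:resp}.

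\paragraph{Construction of $\tf^p$} Unwinding \eqref{eq:dmft} gives $\sff^p=\Psi_p((\sfu^q)_{q\prec p},\omega)$ for a Borel function $\Psi_p$. Suppose that the $\tf^q$ with $q<p$ have been built, and that on each side they have the joint limit $(\sff^q)$. By \eqref{eq:gauss},
\[
x=\big((U\tf^q)_{q\prec p},\omega\big)\rightsquigarrow\big((\sfu^q)_{q\prec p},\omega\big).
\]
Let $\tf^p$ be a version of $\Psi_p(x)$. All the $\tf^q$ on this side are versions built from columns of $x$. So they have the required limit jointly with $x$, and the induction continues. By \eqref{eq:resp} and \eqref{eq:stein}, $U^*\tf^p\simeq\sum_qT_{pq}\tf^q$.

Now continue the list by appending $U\tf^q,\dots,U^k\tf^q$. Each new vector is a column of the current array $x$, so the same induction gives joint limits. This proves the statement about overlaps.

\paragraph{Comparison with $f^p$} Suppose that $f^q\approx\tf^q$ for $q<p$. By the bound on $\|H\|_{\rm op}$ and Lemma~1,
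\begin{equation}\label{eq:fields}
h^q\approx H\tf^q\approx U\tf^q+\sum_rT_{qr}\tf^r\qquad(q<p).
\end{equation}
At a uniformly random site $I$, the tuple $((h^q_I)_{q\prec p},\omega_I,\tf^p_I)$ therefore converges in law to $((\sfh^q)_{q\prec p},\omega,\sff^p)$. By (A2), \eqref{eq:dmft} and the continuous mapping theorem, $e=f^p-\tf^p$ satisfies $e_I\to0$ in probability. Both $\tf^p$ and $f^p$ are delocalized. (Under the growth bound in (A3), $f^p$ inherits this from the fields \eqref{eq:fields}.) Hence so is $e$. Finally,
\[
\|e\|^2\le\|e\mathbf 1_{|e|>b}\|^2+\sum_i\mu_i\min(e_i^2,b^2),
\]
and the last sum has mean $\E\min(e_I^2,b^2)\to0$. Letting $b\to\infty$ gives $f^p\approx\tf^p$. \qed

\subsection{The Projected Resolvent (Lemma 3)}

With $G=(z-M_0)^{-1}$, the blocks of $(\Lambda-H)^{-1}$ are $G$, $GX^*$, $XG$ and $I+XGX^*$. By Bai--Yin, this inverse is bounded on any compact subset of $\Omega\setminus\{0\}$, with probability tending to one. So we may replace $f^p$ by $\tf^p$ in $Q_N$.

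Since $U$ exchanges the sides, $(D^{-1}U)^2=U^2/w$ has norm at most $\sqrt{\kappa_0\kappa_1}/w<1$. Therefore
\begin{equation}\label{eq:v}
v^q=\sum_{k\ge0}(D^{-1}U)^k\tf^q\qquad\text{is stable and satisfies}\qquad v^q=\tf^q+D^{-1}Uv^q .
\end{equation}
By Lemma~1 and \eqref{eq:mp}, $U^*D^{-1}Uv^q\simeq\diag(\kappa_0/D_1,\kappa_1/D_0)\,v^q=(\Lambda-D)v^q$. Thus
\[
Uv^q=D(v^q-\tf^q),\qquad U^*v^q\simeq U^*\tf^q+(\Lambda-D)v^q .
\]
Add these two relations and use Lemmas~1 and~2:
\begin{equation}\label{eq:solve}
(\Lambda-H)v^q\approx D\tf^q-U^*\tf^q\simeq\sum_r(D-T)_{qr}\tf^r .
\end{equation}

By Lemma~2 and the geometric tail bound, $\langle\tf^p,v^q\rangle$ converges in $L^1$ to a constant $\Gamma_{pq}$. Pair the equation in \eqref{eq:v} with $\tf^p$, take expectations, and move $U$ across the inner product. This gives $\Gamma=C+D^{-1}T\Gamma$, so $\Gamma=(D-T)^{-1}DC$. On the other hand, applying $(\Lambda-H)^{-1}$ to \eqref{eq:solve} and pairing with $\tf^p$ gives $Q_N(D-T)^\top\to\Gamma$ in probability. Since $D$ commutes with $C$, this is the claim. \qed

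\subsection{Bulk and Outliers (Result 1)}

\paragraph{The Bulk} The matrix $M-M_0$ has rank at most $2S$. By interlacing, the empirical distribution functions of $M$ and $M_0$ differ by at most $2S/N_0$, so they have the same limit.

\paragraph{The Determinant} Let $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ exchange the indices of $\phi(t)$ and $g(t)$. Replacing $W(0)$ by $W(S)$ adds $\sum_{p,q}J_{pq}f^p\langle f^q,\cdot\rangle$ to $H$. Also $\det(\Lambda-H)=\det(z-M_0)$, and likewise after the replacement. Let $\lambda_k^0$ be the eigenvalues of $M_0$ in decreasing order. The identity $\det(I-YY')=\det(I-Y'Y)$ gives
\begin{equation}\label{eq:ratio}
r_N(z):=\prod_{k=1}^n\frac{z-\lambda_k}{z-\lambda_k^0}=\frac{\det(z-M)}{\det(z-M_0)}=\det\big(I-JQ_N(z)\big).
\end{equation}
Taking the block rows and columns of $A(z)$ in the order $1,3,2,4$ turns it into
\[
\begin{bmatrix}D-T&0\\0&D\end{bmatrix}-\begin{bmatrix}C\\JR^\top\end{bmatrix}\begin{bmatrix}J&KJ\end{bmatrix}.
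\]
Since $R$ is block off-diagonal, $KJD^{-1}JR^\top=KR^\top D^{-1}=T^\top D^{-1}$. Since $T$ is strictly triangular in the causal order, $\det(D-T)=\det D=w^S$ and $\det(I-T^\top D^{-1})=1$. The same determinant identity now yields
\[
w^{-2S}\det A(z)=\det\big(I-T^\top D^{-1}-J(D-T)^{-1}C\big)=\det\big(I-JQ(z)\big).
\]
By Lemma~3, $r_N(z)\to r(z):=w^{-2S}\det A(z)$ in probability for each real $z>\lambda_+$. By \eqref{eq:eig}, $r$ is holomorphic on $\Omega$ and has at most $2S$ zeros there.

\paragraph{Counting Zeros} Every subsequence has a further subsequence along which, almost surely, the Bai--Yin limits hold, the norms $\|f^p\|$ converge, and $r_N(z)\to r(z)$ for all rational $z>\lambda_+$. Fix such a realization. On each relatively compact open subset of $\Omega$, the $r_N$ are eventually holomorphic, with zeros exactly at the $\lambda_k$. They are also uniformly bounded there. Away from $0$ this follows from \eqref{eq:ratio} and the bound on $(\Lambda-H)^{-1}$. Near $0$, if $0\in\Omega$, it follows from the maximum principle.

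Since $\Omega$ is connected, Vitali's theorem gives $r_N\to r$ locally uniformly. By Hurwitz's theorem, a small disc around a zero of $r$ of order $m$ eventually contains exactly $m$ of the $\lambda_k$. A compact subset of $\Omega$ without zeros eventually contains none. In particular, all zeros lie in $[0,\infty)$. No eigenvalue escapes to infinity, because $\sqrt{\|M\|_{\rm op}}\le\|H\|_{\rm op}+\sum_t\|g(t)\|\,\|\phi(t)\|$. So \eqref{eq:main} holds almost surely along the subsequence, and hence in probability along the full sequence. \qed

\end{document}
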